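# Riemannian and Finsler Control Contraction Metrics for Generic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Control Contraction Metric (CCM) must satisfy an equation as well as an inequality, so a small change of the input matrix may leave a system without one. We study this for smooth control-affine systems with $n$ states and $m<n$ independent, unbounded inputs. If $m(n-m)>n$, a generic input matrix admits no smooth Riemannian CCM on any open set, whatever the drift. This range of dimensions is sharp. In contrast, if $n-m\le3$, a generic input matrix admits a local Finsler CCM at every linearly stabilizable equilibrium in an open dense set of states. If the input distribution is fat, a global strongly convex CCM, smooth off the zero section, persists under Whitney-small perturbations. We obtain an open set of systems on $\mathbb R^6$ with complete Finsler CCMs, whose generic member has no Riemannian CCM even locally.

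## I. Introduction

Contraction analysis [1] establishes convergence of trajectories from a pointwise condition on the differential dynamics. Manchester and Slotine [2] turned it into a design method. Their CCM is a Riemannian metric in which displacements orthogonal to the inputs shrink. Chaffey and Manchester [3] extended the method to the Finsler-Lyapunov functions of Forni and Sepulchre [4], in order to reach more systems.

The CCM condition is a strict inequality, which suggests that it tolerates modelling errors. However, it must hold for every value of the input, and this forces an equation on the metric. The equation is well known and is imposed as a constraint in computations [5, Th. 4.6]. We ask whether it can still be solved after the input matrix is perturbed, and whether the answer depends on allowing Finsler metrics.

Several earlier results bear on this question. Feedback linearizable systems have Riemannian CCMs [2]. Wu, Yi and Manchester [6] point out that topology can obstruct the stronger requirement that the input fields be Killing fields, and suggest using the weak condition or working locally. The obstruction found here applies to the weak condition on arbitrarily small sets. Quadratic Lyapunov functions are known to be insufficient for switched linear systems [7]. That failure concerns a decay inequality, whereas ours is independent of the drift and the rate.

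The closest geometric result is due to Kruglikov and Matveev [8]. A generic geodesic flow has smooth local integrals, but no nontrivial integrals polynomial in the momenta. Our results are an analogue for the abnormal extremals of a distribution [9], with a different proof. The construction for an even number of inputs uses the simplest singularities of closed two-forms, studied by Martinet [10].

Our main contribution is a comparison of the two classes of metric for generic systems with independent, unbounded inputs. Write $k=n-m\ge1$.

- Smooth Riemannian CCMs generically fail to exist on every open set exactly when $mk>n$.
- For $k\le3$, local Finsler CCMs generically exist at all linearly stabilizable equilibria in an open dense set. Some restriction on dimension is needed for the strongly convex metrics we use.
- For odd $m\ge3$ and $k\ge2$, generically no CCM is $C^\infty$ across the zero section, as [3, Th. 1] requires. The metrics we construct can be taken $C^r$ for any finite $r$.
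- For fat input distributions, having a global strongly convex CCM, smooth off the zero section, is an open property in the Whitney $C^1$ topology.

We do not impose the ratio bound of [3, Th. 1] on the metrics we construct. They have path-integrable differential controllers without it (Remark 1).

Section II fixes notation, and Section III derives the equation imposed by the inputs. Section IV proves the obstructions. Local and global metrics are constructed in Sections V and VI, and Section VII lists open questions.

## II. Notation and Preliminaries

We consider systems
$$\dot x=f(x)+B(x)u,\qquad u\in\mathbb R^m,\tag{1}$$
on a manifold $\mathcal M$ of dimension $n=m+k$, with $m,k\ge1$. The drift $f$ and the columns $b_1,\dots,b_m$ of $B$ are smooth, meaning $C^\infty$, and the columns are independent at every point. For a vector field $X$ and a function $V(x,\delta)$ on the tangent bundle, put
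$$L_XV=\frac{\partial V}{\partial x}X+\frac{\partial V}{\partial\delta}\frac{\partial X}{\partial x}\delta .$$

**Definition 1 (Classes of metric).** A *Finsler-Lyapunov function* [4] is a $C^1$ function $V$ with $c_1F^p\le V\le c_2F^p$ for a Finsler structure $F$ and constants $c_1,c_2>0$, $p\ge1$. It is *regular* if it is positively homogeneous of degree two in $\delta$ and, for $\delta\ne0$, is smooth with $\partial^2V/\partial\delta^2>0$. It is *Riemannian* if it is regular and quadratic in $\delta$.

**Definition 2 (CCM [2], [3]).** A Finsler-Lyapunov function is a *CCM with rate $\lambda\ge0$* on an open set $U$ if, for all $x\in U$, $\delta\neq0$ and $u\in\mathbb R^m$,
$$\frac{\partial V}{\partial\delta}B=0\implies L_fV+\sum_iu_iL_{b_i}V<-\lambda V.\tag{2}$$

If $V$ is a regular CCM and $p>r\ge1$, then $V^{p/2}$ is a $C^r$ CCM with rate $p\lambda/2$.

**Definition 3 (Genericity).** A property holds for *generic* $B$ if it holds on a countable intersection of open dense sets in the Whitney $C^\infty$ topology. Such an intersection is dense.

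Split local coordinates as $x=(y,z)\in\mathbb R^m\times\mathbb R^k$. Where the first $m$ rows of $B$ are independent, a change of inputs gives
$$b_i=\partial_{y_i}+\beta_i(x)\cdot\partial_z.\tag{3}$$
Let $\beta$ be the $k\times m$ matrix with columns $\beta_i$. Its *$r$-jet* $j^r\beta(x)$ is its list of derivatives up to order $r$.

Given countably many nonzero polynomials in finite jets, a generic $B$ makes each of them nonzero on an open dense subset of each chart of a fixed countable atlas. Indeed, nonvanishing at one point is an open dense condition on $B$, and we impose it on a countable dense set. All our genericity statements follow in this way.

We use standard facts about semialgebraic sets [11], [12]. They are closed under projection and are finite unions of smooth manifolds. One with empty interior, such as the graph of a function, lies in the zero set of a nonzero polynomial. The domain of a semialgebraic function has a finite cylindrical decomposition into analytic cells on which the function is analytic.

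## III. Constraints Imposed by the Control Inputs

The dual of a regular $V$ is defined by $W(x,\eta)=V(x,\delta)$, where $\eta=\frac12\partial V/\partial\delta$. This Legendre transform is a bijection between regular functions on the tangent and cotangent bundles [13]. The cotangent lift of a vector field $X$ is
$$X^*=X\cdot\partial_x-\Big(\eta\frac{\partial X}{\partial x}\Big)\cdot\partial_\eta ,$$
and it satisfies $X^*(\eta(Y))=\eta([X,Y])$. Define
$$h_i=\eta(b_i),\qquad\omega_{ij}=\eta([b_i,b_j]),\qquad\Sigma=\{h=0,\ \eta\ne0\}.$$
In the frame (3) we use fibre coordinates $(q,h)$, where $q=\eta_z\in\mathbb R^k$. Then $\omega_{ij}=q\cdot(b_i\beta_j-b_j\beta_i)$. We put $T=(T_1,\dots,T_m)$, where
$$T_i=b_i-\sum_l(q\cdot\partial_{z_l}\beta_i)\,\partial_{q_l}.$$

**Proposition 1.** Every CCM satisfies, for $\delta\ne0$,
$$\frac{\partial V}{\partial\delta}B=0\implies L_{b_i}V=0\quad\text{for all }i,\tag{4}$$
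and remains a CCM under invertible affine feedback. A regular $V$ is a CCM with rate $\lambda$ if and only if
$$b_i^*W=0,\qquad f^*W>\lambda W\qquad\text{on }\Sigma.\tag{5}$$
If $W=w(x,q)+a(x,q)\cdot h+O(|h|^2)$, the equalities in (5) read
$$Tw+\omega a=0.\tag{6}$$

*Proof.* An affine function of $u$ that is bounded above is constant, which gives (4). For a scalar function $g$,
$$L_{gb_i}V=gL_{b_i}V+dg(\delta)\frac{\partial V}{\partial\delta}b_i,$$
which gives feedback invariance. The Legendre transform satisfies $\partial W/\partial\eta=2\delta$ and $\partial W/\partial x=-\partial V/\partial x$. Hence $X^*W=-L_XV$, giving (5). Finally, $b_i^*=T_i+\sum_j\omega_{ij}\partial_{h_j}$ in the coordinates $(x,q,h)$. ∎

**Remark 1.** A regular CCM has a path-integrable differential controller. The functions $(\partial V/\partial\delta)b_j$ have independent differentials for $\delta\neq0$. By (4), Hadamard's lemma and a partition of unity,
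$$\sum_iu_iL_{b_i}V=\frac{\partial V}{\partial\delta}B\,K(x,\delta)u,$$
with $K$ smooth for $\delta\ne0$ and homogeneous of degree one. Set $\delta_u=-Ku-\rho(x)B^{\mathsf T}(\partial V/\partial\delta)^{\mathsf T}$. Then
$$\dot V=L_fV-\rho\Big|\frac{\partial V}{\partial\delta}B\Big|^2<-\lambda V$$
for a large enough smooth $\rho$, by homogeneity and compactness of the unit spheres. This feedback is affine in $u$, so, as noted in [2] for affine gains, it can be integrated along any smooth path. Securing such integrability is the purpose of the ratio bound in [3], [14].

## IV. Obstructions for Generic Systems

Equation (6) does not involve the drift. We now show that it generically has no solution in the usual classes of metric. Throughout, open sets are nonempty.

**Theorem 1.** Suppose $mk>n$, and let $r=nk(k+1)/2+1$. There is a nonzero polynomial $\mathcal P$, depending only on $m$ and $n$, such that $\mathcal P(j^r\beta(x))=0$ whenever (1) has a Riemannian CCM near $x$. Hence, for generic $B$ and every $f$, there is no Riemannian CCM on any open set.

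**Theorem 2.** Suppose $m\ge3$ is odd and $k\ge2$. For generic $B$ and every $f$, no open set carries a CCM of either of the following kinds:

1. $V$ is smooth, including at $\delta=0$;
2. $V$ is regular, and each $V(x,\cdot)$ is semialgebraic.

The first kind includes polynomials in $\delta$ of any degree with smooth coefficients. The second includes squares of Randers metrics. Both occur in the examples of [3].

Both proofs show that a perturbation of $\beta$ creates more equations than a perturbation of the metric can satisfy. We first construct these equations.

### A. Test Construction

The *symbol* of a first order linear operator at a covector $\xi$ is obtained by discarding undifferentiated terms and replacing $\partial/\partial x_l$ by $\xi_l$.

**Lemma 1.** Let $\mathcal L(\varphi,\psi)$ be a first order linear differential operator near $0\in\mathbb R^n$, with smooth complex coefficients and $N+1$ components. Suppose that $\mathcal L(\varphi,0)$ is a first order operator in $N$ scalar functions that depend pointwise linearly and smoothly on $\varphi$. Suppose also that the symbol of $\mathcal L$ at $x=0$ is onto for some real $\xi$. If $r>nN$, there is a $\psi$ for which no $\varphi$ gives $\mathcal L(\varphi,\psi)=O(|x|^r)$.

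*Proof.* Take linear coordinates with $\xi=dx_1$. Keep $N+1$ scalar unknowns on which the symbol is invertible, and set the others to zero. The equation $\mathcal L=g$ can then be solved for the $x_1$-derivatives, so it has a formal power series solution for every $g$. Thus $\mathcal L$ maps $r$-jets onto $(r-1)$-jets.

If a suitable $\varphi$ existed for every $\psi$, the map $\mathcal L(\cdot,0)$ would also be onto. This requires
$$(N+1)\binom{n+r-1}{n}\le N\binom{n+r}{n},$$
which is equivalent to $r\le nN$. ∎

Linearize (6) at $(\beta,w,a)$. Write $\psi(x)$ for the variation of $\beta$ and $\varphi(x,q)$ for that of $w$. In our applications $\varphi$ is specified by finitely many functions of $x$.

A *test* is a smooth, possibly complex, pair $(q(x),c(x))$ of nonzero vectors with $c^{\mathsf T}\omega(x,q)=0$. Evaluate the linearized equation at $q(x)$ and multiply by $c^{\mathsf T}$. This removes the variation of $a$. The terms containing $x$-derivatives of the variations are
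$$\sum_ic_i\Big(b_i\varphi-\sum_l(q\cdot\partial_{z_l}\psi_i)\,\partial_{q_l}w+\sum_ja_j\,q\cdot(b_i\psi_j-b_j\psi_i)\Big).$$
The symbol of the test is therefore
$$\xi(Bc)\big(\varphi(q)+q^{\mathsf T}\psi a\big)-\xi(v)\,q^{\mathsf T}\psi c,\qquad v=Ba+\partial_qw\cdot\partial_z.\tag{7}$$
If $\partial_qw\neq0$, then $v$ is not in the range of $B$.

Call a test *transverse* if $\xi(Bc)\ne0$ at $x=0$, and *characteristic* otherwise. The symbols of a family of tests are independent provided that, at $x=0$:

- **(a)** the evaluations $\varphi\mapsto\varphi(q)$ of the transverse tests are independent;
- **(b)** the characteristic tests have $\xi(v)\ne0$ and independent tensors $q\otimes c$.

To see this, set $\psi=0$ in a linear relation among the symbols. By (a) the transverse coefficients vanish, and by (b) so do the rest.

One choice of tests will be used repeatedly.

**(M)** Suppose there are real tests $(q_j,c_j)$, $0\le j\le N$, with the following properties at $x=0$. The evaluations at $q_1,\dots,q_N$ are independent, $\partial_qw(q_0)\ne0$, and $c_0$ is parallel to none of $c_1,\dots,c_N$. Choose $\xi$ vanishing on $Bc_0$ but on none of $Bc_1,\dots,Bc_N,v(q_0)$. Then (a) and (b) hold.

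*Proof of Theorem 1.* For a Riemannian metric, $w$ is a positive definite quadratic form in $q$ and $a$ is linear in $q$. Let $\mathcal Z$ be the set of $r$-jets at $0$ of triples $(\beta,w,a)$ of this form that satisfy (6) up to $O(|x|^r)$. It is semialgebraic. Equation (6) is invariant under translations of $x$, so it suffices to show that the projection of $\mathcal Z$ to jets of $\beta$ has empty interior.

Suppose not. By Sard's theorem, the projection is a submersion at some point of a smooth piece of $\mathcal Z$. Moreover, the jet of $\beta$ there can be taken outside any given proper algebraic set. Represent these jets by polynomials. Every $\psi$ then extends to a solution of the linearized equation up to $O(|x|^r)$. By linearity this also holds for complex $\psi$. We contradict Lemma 1 by finding $N+1$ tests with independent symbols, where $N\le d:=k(k+1)/2$.

The inequality $mk>n$ means $(m-1)(k-1)>1$, which leaves three cases. Note that the linear map $q\mapsto\omega(0,q)$ into skew matrices can be prescribed freely by the 1-jet of $\beta$. Also, $\partial_qw(0,q)\ne0$ for every complex $q\ne0$.

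*Case 1: $m\ge3$ is odd and $k\ge2$.* Let $c(x,q)$ be the vector of signed Pfaffians of the principal submatrices of $\omega$ of size $m-1$. It is polynomial in $\omega$, satisfies $c^{\mathsf T}\omega=0$, and is nonzero exactly when $\omega$ has rank $m-1$.

There are two skew matrices of rank $m-1$ with different kernels. Hence, outside a proper algebraic set of jets, the direction of $c(0,q)$ is a nonconstant rational function of $q$. It takes infinitely many values on every open set, so (M) applies with $N=d$.

*Case 2: $m=2$ and $k\ge3$.* Put $e=[b_1,b_2]$ and $e_i=[b_i,e]$, regarded as vectors in $\mathbb R^k$. We may assume that $e,e_1,e_2$ are independent at $0$, since this holds for $\beta_1=0$, $\beta_2=(y_1,y_1^2/2,y_1y_2,0,\dots,0)$.

On $S=\{q\cdot e=0\}$ we have $\omega=0$. Take $c=(q\cdot e_2,-q\cdot e_1)$. Since $T_i(q\cdot e)=q\cdot e_i$, the vector field $c\cdot T$ is tangent to $S$. These tests thus involve $\varphi$ only through its restriction to $S$, which has $N=k(k-1)/2$ coefficients. As $q$ ranges over the fibre of $S$ at $0$, $c$ ranges over $\mathbb R^2$. Again (M) applies.

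*Case 3: $m\ge4$ is even and $k\ge2$.* Let $\pi(x,q)$ be the Pfaffian of $\omega$. We may assume that $\pi(0,\cdot)$ is square-free of degree $m/2$. This holds when $\omega$ is block diagonal with pairwise nonproportional linear forms in its $2\times2$ blocks.

Consider the complex zeros of $\pi(0,\cdot)$ at which $\partial_q\pi\ne0$. There $\omega$ has rank $m-2$. By the implicit function theorem, each such zero and each nonzero kernel vector extend to a test. These zeros are dense in the zero set of $\pi(0,\cdot)$, so a quadratic form vanishing on them is divisible by $\pi(0,\cdot)$. As $m/2\ge2$, such forms span at most one dimension. We can therefore select zeros $q_1,\dots,q_{d-1}$ with independent evaluations. In particular, $q_1$ and $q_2$ are independent.

Choose a real $\xi$ that is nonzero on $v(q_1)$ and $v(q_2)$, and is not identically zero on any $B\ker\omega(0,q_j)$. Take a transverse test at every $q_j$. The kernels have dimension two, so we can add characteristic tests at $q_1$ and $q_2$. These $d+1$ tests satisfy (a) and (b), and we take $N=d$. ∎

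*Proof of Theorem 2.* Let $c$ be as in Case 1, and put $Z=c\cdot T$. On $\Sigma$ this vector field equals $\sum_ic_ib_i^*$. Suppose a CCM of one of the two kinds exists.

*Step 1: a first integral.* We find an open product $U\times\Omega$ and a smooth function $w(x,q)$ on it such that $Zw=0$, $\partial_qw\ne0$, and each $w(x,\cdot)$ is the restriction of a semialgebraic function. For the second kind, the function $w$ in (6) has these properties.

Let $V$ be of the first kind. For $\delta\ne0$, the smooth function $\varepsilon\mapsto V(x,\varepsilon\delta)$ is comparable to $\varepsilon^p$ for $\varepsilon>0$. Hence $p$ is an integer, and $V^\varepsilon=\varepsilon^{-p}V(x,\varepsilon\delta)$ extends smoothly to $\varepsilon=0$. The limit $V^0$ is a positive definite form of degree $p$ in $\delta$. Define
$$H^\varepsilon(x,\eta)=\max\{\eta(\delta):V^\varepsilon(x,\delta)\le1\}.$$
Then $H^\varepsilon\to H^0$ pointwise. Locally in $x$ and for small $\varepsilon$, the feasible sets are uniformly bounded, and $(\partial V^\varepsilon/\partial\delta)\delta\ge1/2$ near the level $V^\varepsilon=1$.

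Fix a compact integral curve $(x(t),\eta(t))$ of $Z$ in $\Sigma$, and a small $\varepsilon>0$. At a maximizer $\delta_0$ at time $t_0$, the gradient $\partial V^\varepsilon/\partial\delta$ is parallel to $\eta$, so it annihilates $B$. Transport $\delta_0$ by $\dot\delta=\sum_ic_i(\partial b_i/\partial x)\delta$. Then $\eta(\delta)$ is constant, and (4) gives $V^\varepsilon=1+O(|t-t_0|^2)$. Rescaling $\delta$ to restore feasibility yields
$$H^\varepsilon(t)\ge H^\varepsilon(t_0)-C|t-t_0|^2$$
for all nearby $t,t_0$, with a uniform $C$. Exchanging the two times shows that $H^\varepsilon$ is constant on the curve. Hence so is $H^0$.

Let $w$ be the restriction of $H^0$ to $\Sigma$. It is a fixed semialgebraic function of $(\kappa(x),q)$, where $\kappa(x)$ lists the coefficients of $V^0$ in the frame $(b_i,\partial_z)$. Take an analytic cylindrical decomposition for this function. Its finitely many base cells are locally closed, so $\kappa(x)$ stays in one of them on some open set. A cell of full fibre dimension above it gives an open product on which $w$ is smooth. Finally, $q\cdot\partial_qw=w>0$.

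*Step 2: finitely many parameters.* List the monomials in $(t,q)\in\mathbb R^{1+k}$ as $\mu_1=1,\mu_2,\dots$, by nondecreasing degree. Evaluate them on the graph $t=w(x,q)$. For each $x$, some initial segment is linearly dependent as a family of functions of $q$. Dependence of a given segment is a closed condition on $x$. By Baire's theorem, some $\mu_1,\dots,\mu_{N+1}$ are dependent for all $x$ in an open set.

Take $N$ minimal over all open subproducts of $U\times\Omega$, and restrict to one attaining it. On every further subproduct, $\mu_1,\dots,\mu_N$ are independent for an open dense set of $x$. After shrinking $U$, Cramer's rule gives smooth $\theta_l(x)$ such that
$$Q=\mu_{N+1}+\sum_{l=1}^N\theta_l\mu_l$$
vanishes on the graph. This polynomial must involve $t$. Thus $\partial_tQ$ is a nonzero combination of $\mu_1,\dots,\mu_N$, and after shrinking again it is nowhere zero on the graph. So $w$ is a simple root of $Q$. A variation $\theta'$ of $\theta$ changes this root by
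$$\varphi=-\sum_l\theta_l'\mu_l\big/\partial_tQ.\tag{8}$$

For generic $B$, the direction of $c(x,\cdot)$ is nonconstant for an open dense set of $x$. We can therefore choose rational points $q_0,\dots,q_N\in\Omega$ such that the pairs $(q_j,c(x,q_j))$ meet the hypotheses of (M), for the variations (8), at all $x$ in some open set.

*Step 3: counting.* Fix $N$ and rational $q_0,\dots,q_N$, and put $r=nN+1$. Let $\mathcal Z$ consist of the $r$-jets of $(\beta,\theta)$ at $0$, together with a simple root of $Q$ at each $q_j$, subject to two requirements. The hypotheses of (M) hold, and the branches $w$ through the chosen roots satisfy
$$(Zw)(x,q_j)=O(|x|^r),\qquad0\le j\le N.\tag{9}$$
This set is semialgebraic, by implicit differentiation.

At $(0,q_j)$, the matrix $\omega$ has rank $m-1$ and $c\cdot Tw=0$. Hence $Tw=-\omega a$ there for some vector $a$. Varying $c^{\mathsf T}\omega=0$ gives $c'\cdot Tw=c^{\mathsf T}\omega'a$, where primes denote variations. The linearization of (9) therefore has symbol (7) at $0$.

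There are $N$ unknowns $\theta'_l$ and $N+1$ independent symbols. Sard's theorem and Lemma 1 show, as before, that the projection of $\mathcal Z$ to jets of $\beta$ has empty interior. We obtain one nonzero polynomial for each of the countably many choices of $N,q_0,\dots,q_N$. By Step 2, one of them vanishes on an open set of $x$. This is impossible for generic $B$. ∎

**Remark 2.** These proofs use only the consequence (4) of the CCM condition, so lowering the rate does not help. They say nothing about bounded input sets or metrics that depend on $u$.

## V. Local Metric Synthesis

We next solve (6) without prescribing the form of the dependence on $q$.

For even $m$, let $\pi$ be the Pfaffian of $\omega$. Let $\omega^\sharp$ be the skew matrix, polynomial in $\omega$, with $\omega\omega^\sharp=\pi I$. Suppose $\omega$ has rank $m-2$, with kernel basis $c_1,c_2$. Then $\omega^\sharp$ has range $\ker\omega$ and vanishes exactly on its orthogonal complement. The derivative of the Pfaffian in a direction $\omega'$ is a fixed nonzero multiple of $c_1^{\mathsf T}\omega'c_2$.

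**Definition 4 (Simple point).** For odd $m$, a point $x_0$ is *simple* if $\omega(x_0,q)$ has rank $m-1$ for all real $q\ne0$. For even $m$, it is *simple* if $\partial_q\pi\ne0$ and $\omega^\sharp T\pi\ne0$ at every real $q\ne0$ with $\pi(x_0,q)=0$.

We call $x_0$ a *linearly stabilizable equilibrium* if $f(x_0)+B(x_0)u_0=0$ for some $u_0$ and the linearization at $(x_0,u_0)$ is stabilizable.

**Theorem 3.**

1. Near a simple, linearly stabilizable equilibrium, (1) has a regular CCM with positive rate.
2. If $k\le3$, the simple points of a generic $B$ form an open dense set.
3. If $mk\le n$, a generic $B$ has an open dense set of states with the following property. For every $f$, each linearly stabilizable equilibrium in this set has a neighbourhood carrying a Riemannian CCM with positive rate.

Part 3 shows that the range in Theorem 1 is sharp. The exceptional dimensions $mk\le n$ are the classical ones in which generic distributions have a local normal form without moduli [9]. The construction for part 1 comes first.

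### A. Local Metric Construction

Let $x_0$ be simple. A translation and a shear of $z$ give $x_0=0$ and $\beta(0)=0$, without changing $q$, $\omega$ or $T$. Given a quadratic $w_0(q)$ and a linear $a_0(q)$, we construct a solution of (6) near $x=0$ that equals $(w_0,a_0)$ at $x=0$. It will be smooth for $q\ne0$, with $w$ and $a$ positively homogeneous in $q$ of degrees two and one.

Put $R(w)=Tw+\omega a_0$. Write $O_j$ for a smooth function bounded by a multiple of $(|y|+|z|^{1/2})^j$, uniformly on $|q|=1$. Since $\beta(0)=0$, Taylor's formula gives $T_iO_j=O_{j-1}$.

Let $S$ be the set of $(x,q)$, with $x$ near $0$ and $q\ne0$, where $\omega$ is singular. Let $\Pi$ be the orthogonal projector onto $\ker\omega$, which is smooth on $S$. For odd $m$, $S$ is the whole domain. For even $m$, it meets the unit spheres in a smooth family of compact hypersurfaces, possibly empty. In that case we extend functions from $S$ by nearest point projection in each sphere, a cutoff, and homogeneity. This does not change $x$, so it preserves the bounds $O_j$.

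**Step 1: remove the residual at $x=0$.** Set $w_1=w_0-y\cdot R(w_0)(0,q)$. Then $R(w_1)=E(q)y+O_2$ for some matrix $E$.

**Step 2: remove the linear residual along the kernel.** Set
$$w_2=w_1+z\cdot\gamma(q)+\tfrac12y^{\mathsf T}G(q)y,$$
with $G$ symmetric. This replaces $E$ by $E+\Gamma+G$, where $\Gamma_{ij}=\gamma\cdot\partial_{y_j}\beta_i(0)$. Note that $\Gamma^{\mathsf T}-\Gamma=\omega(0,\gamma)$.

Over $x=0$ in $S$, choose $\gamma$ so that $\Pi E_1\Pi$ is symmetric, where $E_1=E+\Gamma$. For odd $m$, take $\gamma=0$. For even $m$, this is one scalar equation prescribing $\gamma\cdot\partial_q\pi$, and we take $\gamma$ parallel to $\partial_q\pi$. Then take
$$G=\Pi E_1\Pi-\Pi E_1-E_1^{\mathsf T}\Pi,$$
so that $\Pi(E_1+G)=0$. Extend $\gamma$ and $G$ to all $q\ne0$. Every point of $S$ with $|q|=1$ is within $O(|x|)$ of one over $x=0$. Hence
$$R(w_2)=O_1,\qquad\Pi R(w_2)=O_2\ \text{ on }S.\tag{10}$$

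**Step 3: integrate along one kernel direction.** On $S$, let $c$ be the unit kernel vector obtained by normalizing the Pfaffian vector of Case 1 if $m$ is odd, and $\omega^\sharp T\pi$ if $m$ is even. The field $Z=c\cdot T$ is tangent to $S$; for even $m$, this is because $\omega^\sharp$ is skew. It commutes with positive scaling of $q$.

The function $\tau=y\cdot c$ satisfies $\tau=0$ and $Z\tau=1$ at $x=0$. By compactness of the unit sphere, the problem
$$Zg=-c\cdot R(w_2),\qquad g=0\ \text{ on }\{\tau=0\},$$
has a smooth homogeneous solution on $S$ for all small $x$. An orbit of $Z$ reaches $\tau=0$ in time $O(|y|)$. On the way, $\dot y=O(1)$ and $\dot z=O(|x|)$, so $|y|+|z|^{1/2}$ grows by at most a constant factor. Thus $g=O_3$ by (10).

Extend $g$ and set $w_3=w_2+g$. Then $w_3$ satisfies (10), and $c\cdot R(w_3)=0$ on $S$.

**Step 4: treat the other kernel direction.** For odd $m$, set $w=w_3$. For even $m$, the vector $\bar c=\Pi T\pi$ is nonzero and orthogonal to $c$. Extend
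$$\bar g=\bar c\cdot R(w_3)/|\bar c|^2=O_2$$
from $S$, and set $w=w_3-\pi\bar g$. On $S$ we have $R(w)=R(w_3)-\bar g\,T\pi$, which is orthogonal to both $c$ and $\bar c$. In either case,
$$R(w)=O_1,\qquad\Pi R(w)=0\ \text{ on }S.\tag{11}$$

**Step 5: solve for $a$.** For odd $m$, set $a=a_0-\omega^+R(w)$. The pseudoinverse $\omega^+$ is smooth because the rank is constant. For even $m$, set
$$a=a_0-\omega^\sharp R(w)/\pi.$$
This is smooth because the numerator vanishes on $S$, where $d\pi\ne0$. In both cases (11) gives $Tw+\omega a=0$.

At $x=0$ we have $w=w_0$ and $R(w)=0$. Hence $a=a_0$ there, by continuity at the zeros of $\pi$ when $m$ is even.

*Proof of Theorem 3.* For part 1, replace $f$ by $f+Bu_0$, so that $f(0)=0$. Let $A=(\partial f/\partial x)(0)$. Stabilizability gives $P>0$ and $\lambda>0$ with
$$\eta(AP+PA^{\mathsf T}+\lambda P)\eta^{\mathsf T}<0\quad\text{whenever }\eta B(0)=0,\ \eta\ne0.\tag{12}$$
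Write $\eta P\eta^{\mathsf T}$ at $x=0$ as $W_0(q,h)=w_0(q)+a_0(q)\cdot h+O(|h|^2)$, and apply the construction. Let $\chi(q,h)$ be a cutoff, homogeneous of degree zero, equal to one near $h=0$ and zero near $q=0$. Define
$$W=W_0+\chi\,\big(w-w_0+(a-a_0)\cdot h\big).$$
This function satisfies the equalities in (5). It equals $W_0$ at $x=0$, so it is regular for small $x$. Since $f(0)=0$, the value of $f^*W$ at $x=0$ is $-2\eta AP\eta^{\mathsf T}$. By (12) and compactness, $f^*W>\lambda W$ on $\Sigma$ for small $x$. Proposition 1 now gives the CCM.

For part 2, simplicity is an open semialgebraic condition on $j^2\beta$. The unit sphere of $q$ has dimension $k-1$. It is therefore enough to show that, for each fixed $q\neq0$, the jets at which the condition fails have codimension at least $k$.

For odd $m$, skew matrices of rank at most $m-3$ have codimension three. For even $m$, those of rank at most $m-4$ have codimension six, and those of rank $m-2$ have codimension one. In the last case there are two ways to fail.

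- The condition $\partial_q\pi=0$ imposes $k-1$ further independent equations $c_1^{\mathsf T}\omega(0,q')c_2=0$, with $q'$ in a complement of $q$.
- The condition $\omega^\sharp T\pi=0$ imposes $c_1\cdot T\pi=c_2\cdot T\pi=0$. These are two independent equations on the second derivatives. Indeed, take linear forms $Y_1,Y_2$ in $y$ dual to $c_1,c_2$, and a vector $e$ with $q\cdot e=1$. Adding $e\,(sY_1^2/2+tY_1Y_2)\,dY_2$ to $\sum_i\beta_i\,dy_i$ changes them by nonzero multiples of $s$ and $t$.

Every codimension is at least $\min(3,k)=k$, as required.

For part 3, $mk\le n$ means that $m=1$, $k=1$, or $m=k=2$. On an open dense set, a generic $B$ then spans a line field, a contact or even-contact distribution, or an Engel distribution. By the flow box, Darboux and Engel theorems [9], each of these is locally spanned by left-invariant fields on a Lie group. Their flows are right translations, so every right-invariant Riemannian metric satisfies the equalities in (5). Choose the one whose dual at $x_0$ is the matrix $P$ of (12), and finish as in part 1. ∎

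**Example 1.** On $\mathbb R^3\times\mathbb R^2$, consider
$$\dot y=-y+u,\qquad\dot z_1=-z_1+y_1u_3,\qquad\dot z_2=-z_2+y_2u_3.$$
The function
$$V=|\delta_y|^2+(\delta_{z_1}-y_3\delta_{y_1})^2+(\delta_{z_2}-y_3\delta_{y_2})^2$$
has $L_{b_i}V=0$ and is a Riemannian CCM near the origin. Here $\omega_{13}=q_1$ and $\omega_{23}=q_2$, so every point is simple. This rank condition near the origin and the stable equilibrium both persist under $C^1$-small perturbations.

By Theorem 3, every such smooth perturbation has a local $C^r$ CCM for each finite $r$. By Theorem 2, a generic one has no $C^\infty$ CCM on any open set. The smoothness hypothesis of [3, Th. 1] thus restricts the systems covered, as well as the choice of metric.

The local existence result cannot be extended to all dimensions.

**Proposition 2.** Let $m\ge6$ and $k=m(m-1)/2+1$. For generic $B$ and every $f$, there is no regular CCM on any open set.

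*Proof.* Work where the brackets $[b_i,b_j]$, $i<j$, are independent, which is generically an open dense set. The covectors annihilating these brackets and all $b_i$ form a line bundle, spanned locally by a one-form $\alpha$. Put
$$\Lambda_{ijl}=\alpha([b_i,[b_j,b_l]]).$$
Matrices $M\in\mathfrak{gl}_m$ act on this tensor by summing their actions on the three indices.

Suppose $W$ is dual to a regular CCM, and let $X_W$ be its Hamiltonian vector field. By (5), locally $X_Wh_i=\sum_sM_{is}h_s$ for smooth $M_{is}$. Now $X_W$ is a derivation of the Poisson bracket. Hence $X_W\{h_j,h_l\}$ lies in the ideal generated by the $h_s$ and $\{h_s,h_t\}$, so $X_W$ is tangent to the line bundle. Bracketing once more shows that, modulo this ideal, $X_W$ acts on the tensor $\{h_i,\{h_j,h_l\}\}$ as $M$ does.

Multiples of $\Lambda$ belong to $\mathfrak{gl}_m\Lambda$. Restricting to the line bundle therefore gives
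$$\partial_v\Lambda\in\mathfrak{gl}_m\Lambda,\qquad\alpha(v)\ne0,\tag{13}$$
where $v=(\partial W/\partial\eta)(x,\alpha)$, so that $\alpha(v)=2W$. The existence of a vector $v$ satisfying (13) is a semialgebraic condition on $j^3\beta$. We show that it has empty interior.

By a linear change, arrange $\beta(0)=0$ and $\alpha(0)=dz_k$. Then (13) puts $\partial_{z_k}\Lambda(0)$ in the space
$$\mathfrak{gl}_m\Lambda(0)+\{\partial_{v'}\Lambda(0):dz_k(v')=0\},$$
which has dimension at most $m^2+n-1=m^2+m(m+1)/2$.

Add $z_kP_l(y)$ to the last component of $\beta_l$, where the $P_l$ are quadratic forms. This changes $\Lambda_{ijl}$ by
$$z_k\,\partial_{y_i}(\partial_{y_j}P_l-\partial_{y_l}P_j)+O(|x|^2).$$
The space above is unchanged. The coefficient of $z_k$ vanishes exactly when $(P_l)$ is the gradient of a cubic. It thus ranges over a space of dimension
$$\frac{m^2(m+1)}2-\binom{m+2}3=\frac{m(m^2-1)}3.$$
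For $m\ge6$ this exceeds $m^2+m(m+1)/2$. Arbitrarily small perturbations therefore violate (13). ∎

## VI. Global Metric Synthesis

The input distribution is *fat* [9] if $\omega$ is invertible everywhere on $\Sigma$. Equation (6) can then be solved for $a$ pointwise, which allows a metric to be corrected on the whole manifold.

**Theorem 4.** Suppose the input distribution is fat and $V$ is a regular CCM with rate $\lambda$ on $\mathcal M$. For each $\varepsilon\in(0,1)$, there is a Whitney $C^1$ neighbourhood of $(f,B)$ in which every smooth system has a regular CCM $\tilde V$ on $\mathcal M$, with rate $\lambda$ and
$$(1-\varepsilon)V\le\tilde V\le(1+\varepsilon)V.$$

*Proof.* Mark the objects of the perturbed system with tildes. Fix an auxiliary Riemannian metric, and let $\eta^\perp$ be the orthogonal projection of $\eta$ onto the annihilator of $\tilde B$. Let $\chi$ be a smooth scalar function equal to zero near $0$ and one near $1$. With $W$ the dual of $V$, define
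$$\tilde a=-\tilde\omega^{-1}\big(\tilde b_1^*W,\dots,\tilde b_m^*W\big)^{\mathsf T}\quad\text{on }\tilde\Sigma,$$
$$\tilde W(x,\eta)=W(x,\eta)+\chi\big(|\eta^\perp|/|\eta|\big)\,\tilde a(x,\eta^\perp)\cdot\tilde h.$$
Provided $\tilde\omega$ is invertible on $\tilde\Sigma$, this function is homogeneous of degree two and smooth for $\eta\ne0$. On $\tilde\Sigma$,
$$\tilde b_i^*\tilde W=\tilde b_i^*W+(\tilde\omega\tilde a)_i=0,\qquad\tilde f^*\tilde W=\tilde f^*W+\sum_j\tilde a_j\,\eta([\tilde f,\tilde b_j]).$$

The matrix $\tilde\omega$, the function $\tilde W$, its fibre Hessian and the last expression depend continuously on $x$, $\eta$ and the 1-jet of $(\tilde f,\tilde B)$ at $x$. For the original jet, $\tilde a=0$. By compactness of the unit spheres, the following properties hold on an open subset of the 1-jet bundle containing all jets of $(f,B)$:

- $\tilde\omega$ is invertible on $\tilde\Sigma$, and $\tilde W$ has positive definite fibre Hessian;
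- $\tilde f^*\tilde W>\lambda\tilde W$ on $\tilde\Sigma$;
- $W/(1+\varepsilon)<\tilde W<W/(1-\varepsilon)$ for $\eta\ne0$.

This subset defines a Whitney $C^1$ neighbourhood. Take $\tilde V$ dual to $\tilde W$ and apply Proposition 1. ∎

**Example 2.** On $\mathbb C^3=\mathbb R^6$, with $u\in\mathbb C^2=\mathbb R^4$, consider
$$\dot y_1=-y_1+u_1,\qquad\dot y_2=-y_2+u_2,\qquad\dot z=-2z+y_1u_2.$$
On $\Sigma$, $\omega$ is the real part of a nonzero complex multiple of $dy_1\wedge dy_2$. It is invertible, so the distribution is fat. Let
$$\zeta=\delta_z-y_2\delta_{y_1},\qquad V=|\delta_{y_1}|^2+|\delta_{y_2}|^2+|\zeta|^2.$$
With $\delta_u=0$ we have $\dot\delta_y=-\delta_y$ and $\dot\zeta=-2\zeta$ for every $u$. Hence $\dot V\le-2V$, and $V$ is a Riemannian CCM with rate $1$. It is complete, since a bound on the length of a curve from the origin bounds first $y$ and then $z$.

By Theorem 4, every smooth system in a Whitney $C^1$ neighbourhood has a complete regular CCM with rate $1$. Since $mk=8>6=n$, Theorem 1 shows that a generic system in this neighbourhood has no Riemannian CCM on any open set.

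## VII. Conclusions

For independent, unbounded inputs with $m(n-m)>n$, a smooth Riemannian CCM exists only if the input matrix satisfies a nontrivial polynomial differential equation. Finsler metrics avoid this obstruction locally, at linearly stabilizable equilibria in generic position when $n-m\le3$. For fat distributions, regular Finsler CCMs also persist globally under Whitney-small perturbations. In these settings, the extension proposed in [3] makes the existence of a CCM robust.

Three questions remain. We have not determined the smallest value of $n-m$ at which generic local existence of regular CCMs fails; Theorem 3 and Proposition 2 place it between $4$ and $16$. We do not know whether the first part of Theorem 2 extends to even $m$ when $m(n-m)>n$. Finally, the polynomial in Theorem 1 comes from a dimension count. An explicit obstruction of low order would let a model be checked before a numerical search for a Riemannian metric.
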